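# Query Selection Measures and the Discrimination Preference Order: One Proof for Three Penalty Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner should never prefer a query that another query beats under both answers. Rodler formalized this requirement as the discrimination preference order (DPO). He showed that penalized versions of entropy, expected model change and split-in-half respect it once the penalty is large enough. We give one short proof for all three families, including the accompanying superiority relations. Every pair of comparable queries has a break-even penalty, which is bounded by the slope of a function of one variable. A single example with three hypotheses attains this bound. The argument also gives the exact threshold for entropy.

## 1 INTRODUCTION

In *active learning*, a learner narrows down a set of candidate hypotheses by putting queries to an oracle. It usually picks the next query by optimizing a *query selection measure (QSM)*, such as information gain [1] or split-in-half [2]. In applications like model-based diagnosis, a hypothesis may predict neither answer to a query. Standard QSMs can then favor a query whose power to eliminate hypotheses is strictly dominated by that of another.

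Rodler [3] captured this domination by the DPO. He introduced the families $\mathsf{ENT}_z$, $\mathsf{EMCa}_z$ and $\mathsf{SPL}_z$, in which $z$ weighs a penalty for non-predicting hypotheses. His central result [3, Prop. 5] relates $z$ to compliance with the DPO. For the proofs, [3] refers to separate results for each family in a long report [4, Cor. 3, 4, 13 and Prop. 19]. Later work [5] evaluates QSMs experimentally, and we know of no other proof.

The measures, the thresholds and the view of the DPO as a transfer of hypotheses to the non-predicting set [3, Prop. 3(5)] are due to Rodler. Our simplification is to replace the treatment of each family by one lemma. This comparison rests on the account of [4] given in [3], not on a line-by-line comparison with the report. No result of either work is used below. The only tools are the triangle inequality and the mean value theorem.

**Contributions.** We **(1)** bring the three families into one normal form, **(2)** deduce all of [3, Prop. 5] from one lemma and one example, **(3)** remove a superfluous condition from the entropy threshold and show that the thresholds are exact, and **(4)** recover the other compliance and superiority results of [3], with one correction.

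## 2 PRELIMINARIES

An *instance* consists of a finite set $V$ of hypotheses, a probability distribution $p$ on $V$ with all $p(h)>0$, and a pool $\mathcal U$ of binary queries. A query $Q$ has a *partition* $\langle V_Q^+,V_Q^-,V_Q^0\rangle$ of $V$ into the hypotheses that predict answer $1$, answer $0$, and neither. We call $V_Q^+$ and $V_Q^-$ the *sides* of $Q$. Answer $1$ eliminates $V_Q^-$, and answer $0$ eliminates $V_Q^+$. The answer probabilities are

$$q_1=p(V_Q^+)+\tfrac12p(V_Q^0),\qquad q_0=p(V_Q^-)+\tfrac12p(V_Q^0).$$

Any list of partitions can be realized: take a fresh atom for each query, and let each hypothesis entail the atom, its negation, or neither.

**Example:** Let $V=\{h_1,h_2,h_3\}$ and consider

$$Q:\ \langle\{h_1,h_2\},\{h_3\},\emptyset\rangle,\qquad Q':\ \langle\{h_1\},\{h_3\},\{h_2\}\rangle .$$

For parameters $0\le x<y<1$, put

$$p(h_1)=x+\tfrac{1-y}{2},\qquad p(h_2)=y-x,\qquad p(h_3)=\tfrac{1-y}{2}.$$

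These numbers are positive and sum to $1$. Both queries are discriminating, that is, both have two non-empty sides. □

## 3 ANALYSIS OF THE PENALIZED MEASURES

**Definitions.** The following notions are those of [3, Defs. 1, 4, 5].

**Definition 1.** Two queries of one instance form a *DPO pair* $(Q,Q')$ if, possibly after interchanging the sides of $Q'$,

$$V_{Q'}^+\subseteq V_Q^+\quad\text{and}\quad V_{Q'}^-\subseteq V_Q^-,$$

with at least one inclusion strict.

**Definition 2.** For a QSM $m$, let $S(m)$ be the set of DPO pairs $(Q,Q')$ on which $m$ strictly prefers $Q$.

- $m$ *satisfies* the DPO if $S(m)$ contains all DPO pairs.
- $m$ is *consistent* with the DPO if it strictly prefers $Q'$ on no DPO pair.
- $m_2$ is *superior* to $m_1$, written $m_2\prec m_1$, if $S(m_2)\supsetneq S(m_1)$.

The phrase "over $\mathcal U$" restricts attention to pairs from that pool. Otherwise pairs range over all instances. Claims of inconsistency or superiority must be read in this way, since a particular pool may contain no DPO pair.

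**The Three Families.** The measures $\mathsf{ENT}_z$ and $\mathsf{SPL}_z$ are minimized, and $\mathsf{EMCa}_z$ is maximized:

$$
\begin{aligned}
\mathsf{ENT}_z(Q)&=q_1\log_2q_1+q_0\log_2q_0+z\,p(V_Q^0),\\
\mathsf{EMCa}_z(Q)&=2q_1(1-q_1)-\tfrac z2\,p(V_Q^0),\\
\mathsf{SPL}_z(Q)&=\bigl|\,|V_Q^+|-|V_Q^-|\,\bigr|+z\,|V_Q^0|.
\end{aligned}
$$

An omitted subscript means $z=1$. Let $w$ denote probability for the first two families and cardinality for the third. Define the *imbalance* and the *non-predicting weight* of $Q$ by

$$b=|w(V_Q^+)-w(V_Q^-)|,\qquad c=w(V_Q^0).$$

For $w=p$, the answer probabilities are $(1\pm b)/2$. Hence each family prefers the query with the smaller value of

$$\varphi(b)+zc, \tag{1}$$

where $\varphi$ is the increasing function in Table 1.

*Table 1: The common normal form.*

| Expression equal to (1) | $w$ | $\varphi(b)$ | $\varphi'(b)$ |
|---|---|---|---|
| $\mathsf{ENT}_z$ | $p$ | $\frac{1+b}2\log_2\frac{1+b}2+\frac{1-b}2\log_2\frac{1-b}2$ | $\frac12\log_2\frac{1+b}{1-b}$ |
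| $1-2\,\mathsf{EMCa}_z$ | $p$ | $b^2$ | $2b$ |
| $\mathsf{SPL}_z$ | cardinality | $b$ | $1$ |

**Compliance with the DPO.** For a DPO pair $(Q,Q')$, write $b,c$ for the values of $Q$ and $b',c'$ for those of $Q'$.

**Lemma 1.** *Fix one of the three families and a DPO pair. Then $\delta:=c'-c$ is positive, and the break-even penalty*

$$\rho:=\frac{\varphi(b)-\varphi(b')}{\delta}$$

*has the following properties.*

**(i)** *The measure prefers $Q$ if $z>\rho$, is indifferent if $z=\rho$, and prefers $Q'$ if $z<\rho$.*

**(ii)** *If $b\le b'$, then $\rho\le0$. Otherwise $\rho\le\varphi'(\xi)$ for some $\xi\in(b',b)$, with equality when $b-b'=\delta$.*

*Proof.* Interchanging sides affects neither $b'$ nor $c'$, so assume the inclusions of Definition 1. Let $\alpha,\beta\ge0$ be the weights that the two sides lose in passing from $Q$ to $Q'$. Then $\delta=\alpha+\beta>0$, and the triangle inequality gives $b-b'\le|\alpha-\beta|\le\delta$.

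The value of (1) at $Q'$ minus its value at $Q$ is $\delta(z-\rho)$, which proves (i). If $b\le b'$, then $\rho\le0$ because $\varphi$ is increasing. Otherwise the mean value theorem gives $\rho=\varphi'(\xi)\,(b-b')/\delta$ for some $\xi\in(b',b)$, which proves (ii). □

**Example (cont'd):** The queries of the example form a DPO pair in the equality case of (ii). For $w=p$ we have $(b,b',\delta)=(y,x,y-x)$, so $\rho=\varphi'(\xi)$ for some $\xi\in(x,y)$. For $\mathsf{SPL}_z$ we have $(b,b',\delta)=(1,0,1)$, so $\rho=1$. □

**Theorem 1** (cf. [3, Prop. 5])**.**

**(a)** *Let $0<t<\frac12$, and suppose that both answers of every query in $\mathcal U$ have probability at least $t$. Then $\mathsf{ENT}_z$ satisfies the DPO over $\mathcal U$ for all*

$$z\ge\tau(t):=\tfrac12\log_2\tfrac{1-t}{t}.$$

**(b)** *$\mathsf{ENT}_s\prec\mathsf{ENT}_r$ whenever $0\le r<s$.*

**(c)** *For $z\ge2$, $\mathsf{EMCa}_z$ satisfies the DPO and is superior to $\mathsf{ENT}_r$ for every $r\ge0$.*

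**(d)** *$\mathsf{SPL}_z$ is inconsistent with the DPO for $z<1$, is consistent with it but does not satisfy it for $z=1$, and satisfies it for $z>1$.*

*Proof.* By Lemma 1(i), it suffices to compare $z$ with $\rho$.

(a) Every query in $\mathcal U$ has $b\le1-2t$. Since $\varphi'$ is strictly increasing and $\varphi'(1-2t)=\tau(t)>0$, Lemma 1(ii) gives $\rho<\tau(t)\le z$.

(b) The set $S(\mathsf{ENT}_z)$ consists of the pairs with $\rho<z$, so it grows with $z$. The function $\varphi'$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. Take the example with $\varphi'(x)=r$ and $\varphi'(y)=s$. It has $r<\rho<s$, so it lies in $S(\mathsf{ENT}_s)\setminus S(\mathsf{ENT}_r)$.

(c) Since $b\le1$ and $\varphi'(\xi)=2\xi$, Lemma 1(ii) gives $\rho<2\le z$. Thus $S(\mathsf{EMCa}_z)$ contains every DPO pair. By (b), $S(\mathsf{ENT}_r)$ does not.

(d) Lemma 1(ii) gives $\rho\le1$ for every pair, and the example has $\rho=1$. □

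In [3], part (a) assumes answer probabilities strictly above $t>0$, which forces $t<\frac12$ for a non-empty pool. It also requires $z\ge\max\{\tau(t),1\}$. Theorem 1 therefore contains the whole of [3, Prop. 5], and the condition $z\ge1$ is unnecessary. This completes the proof of the main result. The rest of the section collects by-products.

**Exactness of the Thresholds.** Given $z<\tau(t)$, take the example with $x<y<1-2t$ and $\varphi'(x)\ge z$. All answer probabilities exceed $t$, and $\rho>z$, so $\mathsf{ENT}_z$ prefers the dominated query. Since $\tau(t)\to\infty$ as $t\to0$, no $\mathsf{ENT}_z$ is consistent with the DPO over all instances.

For $\mathsf{EMCa}_z$, the example has $\rho=x+y$, which takes every value in $(0,2)$. Hence $\mathsf{EMCa}_z$ is inconsistent for every $z<2$.

**The Other QSMs.** The remaining compliance claims of [3, Prop. 4 and Tab. 2] follow quickly.

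*Uncertainty sampling.* With $w=p$, the minimized measures $\mathsf{LC}=(1+b)/2$ and $\mathsf M=b$ prefer smaller imbalance. So do the maximized measures $\mathsf H=-\mathsf{ENT}_0$ and $\mathsf{GI}=\mathsf{EMCa}_0$. All four rank queries as $\mathsf{ENT}_0$ does and are therefore inconsistent.

*Risk optimization.* The measure $\mathsf{RIO}'_z$ is $\mathsf{ENT}_z/2$ plus a term that depends on the query only through the size of its smaller side. That size is $1$ for both queries of the example. So $\mathsf{RIO}'_z$ inherits the inconsistency of $\mathsf{ENT}_z$.

*Most probable singleton.* The maximized measure $\mathsf{MPS}$ is non-negative and vanishes whenever $V_Q^0\neq\emptyset$. On a DPO pair, therefore, $\mathsf{MPS}(Q)\ge0=\mathsf{MPS}(Q')$, with equality if $V_Q^0\ne\emptyset$. So $\mathsf{MPS}$ is consistent with the DPO without satisfying it, whereas $\mathsf{MPS}'(Q)=\mathsf{MPS}(Q)-|V_Q^0|$ satisfies it.

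*Four further measures.* Let $p=(0.05,0.05,0.7,0.2)$, and consider the DPO pair

$$Q:\ \langle\{h_1,h_2,h_3\},\{h_4\},\emptyset\rangle,\qquad Q':\ \langle\{h_1,h_2\},\{h_4\},\{h_3\}\rangle .$$

All measures in Table 2 are maximized, so this pair shows that they are inconsistent.

*Table 2: Here $C=V_Q^+\cup V_Q^-$, and $X$ ranges over the two sides. Values are rounded.*

| QSM | Definition | at $Q$ | at $Q'$ |
|---|---|---|---|
| $\mathsf{VE}$ | $-\sum_X\frac{\lvert X\rvert}{\lvert C\rvert}\log_2\frac{\lvert X\rvert}{\lvert C\rvert}$ | 0.81 | 0.92 |
| $\mathsf{KL}$ | $-\sum_X\frac{\lvert X\rvert}{\lvert C\rvert}\log_2\frac{p(X)}{p(C)}$ | 0.82 | 1.25 |
| $\mathsf{EMCb}$ | $q_1\lvert V_Q^-\rvert+q_0\lvert V_Q^+\rvert$ | 1.40 | 1.55 |
| $\mathsf{BME}$ | size of the less probable side ($0$ on a tie) | 1 | 2 |

**Further Superiority Relations.** A measure that satisfies the DPO is superior to any that does not. Within one of the three families, Lemma 1(i) shows that $m_s\prec m_r$ holds exactly when some DPO pair has $r\le\rho<s$. Let $0\le r<s$.

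- $\mathsf{EMCa}_s\prec\mathsf{EMCa}_r$ holds exactly when $r<2$. Indeed, $\rho<2$ always, and every value in $(0,2)$ occurs.
- $\mathsf{SPL}_s\prec\mathsf{SPL}_r$ holds exactly when $r\le1$. Indeed, $\rho\le1$ always. Shrinking sides of sizes $(1+i,1+j)$ to $(1,1)$ gives $\rho=|i-j|/(i+j)$, so every rational value in $[0,1]$ occurs.

These facts and Theorem 1(b) give all arrows of [3, Fig. 1] except those from $\mathsf{VE}$ to $\mathsf{SPL}_v$ with $0<v\le1$. To settle these, take $w$ to be cardinality and put $n=|V_Q^+\cup V_Q^-|$. The measure $\mathsf{VE}$ is defined for $n>0$ and prefers smaller $b/n$.

The relation $\mathsf{SPL}\prec\mathsf{VE}$ holds. A pair outside $S(\mathsf{SPL})$ has $\rho=1$, so $b/n=(b'+\delta)/(n'+\delta)\ge b'/n'$, and the pair is outside $S(\mathsf{VE})$ as well. Shrinking sizes $(3,2)$ to $(1,1)$ gives a pair in $S(\mathsf{SPL})\setminus S(\mathsf{VE})$.

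For $v<1$, however, $\mathsf{SPL}_v\prec\mathsf{VE}$ fails. Shrink sizes $(2k-1,2)$ to $(k,1)$, where $k\ge2$. This pair lies in $S(\mathsf{VE})$ because $\frac{2k-3}{2k+1}<\frac{k-1}{k+1}$. It has $\rho=1-2/k$, so it lies outside $S(\mathsf{SPL}_v)$ for large $k$. The same pair shows that $\mathsf{VE}$ and $\mathsf{SPL}_0$, listed as equivalent in [3, Tab. 3], can rank queries differently. This correction does not affect [3, Prop. 5].

## 4 CONCLUSIONS

Each of the three penalized families ranks queries by $\varphi(b)+zc$. Moving weight $\delta$ into the non-predicting set raises $c$ by $\delta$ and lowers $b$ by at most $\delta$. The thresholds $\tau(t)$, $2$ and $1$ are therefore the largest slopes of $\varphi$ on the relevant ranges. One example with three hypotheses shows that they are exact and supplies the strictness in the superiority claims of Theorem 1.
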